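# Delay resonance in distributed two-time-scale methods: the optimal consensus time on a ring of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham, Doan and Nguyen study a consensus method for clustered networks in which $r$ leaders average values that are $\tau$ steps old, using a constant step size $\beta$ and time-varying doubly stochastic weights. We determine, up to constant factors, the best consensus time that any choice of these weights can achieve on a ring of $r\ge 26$ leaders with self-weights bounded below. The answer covers every delay and every $\beta\in(0,1)$.

The delay turns out to be useful. Without it, every weight schedule needs order $r^2$ steps. With $\beta=1/2$ and $\tau\ge1$, the optimum has order $\tau r+r^2/\tau$, which falls to $r^{3/2}$ at $\tau\approx\sqrt r$. With the best step size, the optimum has order $\tau r$, whereas the step sizes allowed by the original analysis need at least order $\tau r^4$. The optimal weights are nonsymmetric and oscillate in resonance with the delay, so they require a common clock and knowledge of $\tau$. The upper bound holds on general leader graphs, in terms of the singular value gap of a doubly stochastic matrix.

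## I. Introduction

In a clustered network, nodes communicate quickly within their own group and slowly between groups. Pham, Doan and Nguyen [1] proposed a two-time-scale consensus method for this setting. Followers track the leader of their cluster, and leaders average their values over links with a common delay $\tau$. Let $\delta_C$ bound the second singular values of the leaders' weight matrices. Building on [2], the analysis in [1] requires $\beta<1-\delta_C^{1/\tau}$. For $\delta_C$ near one, its best time constant has order $\tau/(1-\delta_C)^2$, which is $\tau r^4$ on a ring of $r$ leaders. Further rates for clustered networks appear in [3]. We ask how fast the method of [1] can be when its weights are chosen as well as possible.

Most quantitative work treats delay as a cost. For example, [4] bounds the slowdown caused by fixed link delays. Delayed feedback can also improve the rate of continuous-time consensus, although the gain from purely delayed Laplacian feedback is at most a factor of $e$; see [5] and its references.

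Without delay, quadratic lower bounds are known for memoryless time-invariant averaging on a line [6], and for the total variation mixing time of every fixed doubly stochastic chain on a ring [7]. Other algorithms break this barrier through lifted Markov chains [8]–[10] or momentum [11], so linear time on a ring is not new in itself. The closest construction to ours is the chain of Diaconis, Holmes and Neal [8]. When $\tau=1$ and $\beta=1-1/r$, our schedule is a noisy relative of it, with even and odd times acting as its two copies. These works do not give the dependence on delay and step size, or a lower bound over all time-varying weights in the delayed recursion.

Our upper bound uses Chatterjee's singular value gap [12], the second smallest singular value of $I-V$. This gap governs time averages of a Markov chain, but in general not the convergence of its iterates [12], [13]. We show that a resonant delay makes it govern the iterates. The mechanism is a form of Taylor dispersion [14]. The proof borrows the splitting into slow and fast components used in hypocoercivity [15], and a resolvent argument of the kind used in [16].

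**Contribution.** Put $\mu=\tau+1/\beta$ and $s^2=(1-\beta)/\beta^2$. Consider a ring of $r\ge26$ leaders with doubly stochastic weights and self-weights at least a fixed $\alpha\in(0,1/12]$. For all $\tau\ge1$ and $\beta\in(0,1)$, we prove that the least consensus time over all weight schedules satisfies

$$
T^*\asymp\mu\,\min\Big\{r^2,\ \ r+\frac{s^2r^2}{\mu^2}+\frac1{s^2}\Big\},
$$

with constants depending only on $\alpha$. An explicit sinusoidal schedule attains this order. Delay, time variation and asymmetry are all necessary for the gain: if any one is absent, the time is at least of order $\mu r^2$. We also show that on any fixed leader graph with weights bounded below, the gain is at most quadratic.

Section II describes the method and the schedule. Section III proves the bounds, and Section IV evaluates them in several regimes.

## II. Distributed two-time-scale consensus with resonant weights

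There are $r\ge2$ clusters, each with one leader. We take scalar values, since vectors can be treated coordinate by coordinate. The vector $x(k)$ of leader values in [1] evolves by

$$
x(k+1)=(1-\beta)x(k)+\beta V(k)x(k-\tau),\qquad k\ge0, \tag{1}
$$

with $x(k)=x(0)$ for $k\le0$. Here $\tau\ge0$ is an integer, $\beta\in(0,1)$, and $V(k)=[v_{ab}(k)]$. We call the sequence $\{V(k)\}$ a *schedule*. Follower $i$ of cluster $a$ uses

$$
x_i^a(k+1)=(1-\gamma)\sum_jw_{ij}^ax_j^a(k)+\gamma x_a(k), \tag{2}
$$

where $[w^a_{ij}]$ is doubly stochastic and $\gamma\in(0,1)$. Followers do not affect leaders, so we concentrate on (1).

Throughout,

$$
\mu=\tau+\frac1\beta,\qquad s=\frac{\sqrt{1-\beta}}{\beta}.
$$

> **Algorithm 1: Two-time-scale consensus with resonant weights**
>
> **Input:** $\tau\ge1$, $\beta\in(0,1)$, a doubly stochastic matrix $V$, and $g>0$ such that $\|(I-V)y\|\ge g\|y\|$ for all $y\perp\mathbf 1$.
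>
> **Initialization:** Let $\omega_0=\min\{1,\sqrt g/s\}$. If $\mu<3$, set $\omega=\pi$. Otherwise set
> $$\omega=\frac{2\pi}{\mu}\max\Big\{1,\Big\lfloor\frac{\mu\omega_0}{2\pi}\Big\rfloor\Big\}.$$
>
> **For** $k=0,1,2,\dots$, run (1) and (2) with $V(k)=V_\omega(k)$, where
> $$V_\omega(k)=I-\frac{2+\cos\omega k}{4}\,(I-V). \tag{3}$$

Informally, a value passes through one link every $\mu$ steps on average. The weights have period approximately dividing $\mu$, so the value meets nearly the same phase of the cosine at each hop. Values in different phases therefore travel at different speeds for many hops in a row. This spreads them over the network faster than diffusion does.

**Remark 1.** Each $V_\omega(k)$ is a convex combination of $I$ and $V$. Algorithm 1 therefore uses nonnegative weights and adds no links or messages. The leaders need a common clock and the numbers $\tau$, $\beta$ and $g$.

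## III. Main results

We first bound the convergence of Algorithm 1 on a general graph, and then prove the lower bounds. The letters $c,C$ denote positive absolute constants that may change between occurrences. Vector norms are Euclidean.

**Assumption 1.** Every $V(k)$ is doubly stochastic.

This assumption is always in force. It implies that $V(k)$ is a contraction and preserves $H=\{y\in\mathbb C^r:\mathbf 1^Ty=0\}$. Also, the average $\bar x$ of the entries of $x(k)$ is constant. Write $x(k)=\Phi(k)x(0)$ and define

$$
\Delta(k)=\|\Phi(k)|_H\|,\qquad T=\inf\{t\ge0:\Delta(k)\le\tfrac12\text{ for all }k\ge t\},
$$

where $t$ ranges over the integers. We call $T$ the *consensus time*. Since $\Phi(k)$ is real, allowing complex vectors does not change its norm. As in [1], let $\delta_C=\sup_{k\ge0}\|V(k)|_H\|$.

The next assumption is used only where stated.

**Assumption 2.** The leaders are indexed by $\mathbb Z/r\mathbb Z$ with $r\ge26$, and $v_{ab}(k)=0$ unless $b\in\{a-1,a,a+1\}$. Moreover, $v_{aa}(k)\ge\alpha>0$ for all $a,k$.

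Our bounds involve the function

$$
R(g)=\min\Big\{\frac1{g^2},\ \ \frac1g+\frac{s^2}{\mu^2g^2}+\frac1{s^2}\Big\}.
$$

Let $\xi,\xi_1,\xi_2,\dots$ be independent with $\mathbb P(\xi=\tau+j)=\beta(1-\beta)^{j-1}$ for $j\ge1$, and put $S_n=\xi_1+\dots+\xi_n$. The variable $\xi$ has mean $\mu$ and variance $s^2$. Summing a geometric series and applying Taylor's formula show that $\varphi(\theta)=\mathbb Ee^{-\mathrm i\theta\xi}$ satisfies, for all real $\theta$,

$$
|\varphi(\theta)|^{-2}=1+4s^2\sin^2\frac\theta2,\qquad|\varphi(\theta)-e^{-\mathrm i\theta\mu}|\le\frac{s^2\theta^2}2. \tag{4}
$$

The first lemma expresses (1) as an average of matrix products.

**Lemma 1.** Set $V(k)=I$ for $k<0$. For all $k,n\ge0$,

$$
x(k)=\mathbb E\big[V(k+\tau-S_1)\cdots V(k+\tau-S_n)\,x(k-S_n)\big]. \tag{5}
$$

For $n=\lfloor k/(4\mu)\rfloor$, we have $\mathbb P(S_n>k)\le e^{-k/(4\mu)}$. In particular, if $\delta_C<1$, then $T\le C\mu/(1-\delta_C)$.

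*Proof.* With this convention, (1) holds for every integer $k$, and $\|x(k)\|\le\|x(0)\|$. Expanding its first term repeatedly gives

$$
x(k)=\sum_{j\ge1}\beta(1-\beta)^{j-1}V(k-j)x(k-j-\tau).
$$

This is (5) for $n=1$, and induction gives the general case.

For $t=1/(2\mu)\le\beta/2$,

$$
\mathbb Ee^{t\xi}=\frac{\beta e^{t\tau}}{e^{-t}-1+\beta}\le\frac{e^{t\tau}}{1-t/\beta}\le e^{2t\mu}=e .
$$

Hence $\mathbb P(S_n>k)\le e^{n-k/(2\mu)}$, which gives the tail bound. The last claim follows because (5) implies $\Delta(k)\le\delta_C^n+\mathbb P(S_n>k)$. ∎

### A. Convergence of the resonant schedule

In this subsection, the parameters are those of Algorithm 1, and $\nu=s^2\omega^2$. We need three properties of the frequency.

**Lemma 2.** We have $\omega\in(0,2\pi/3]\cup\{\pi\}$, $|e^{\mathrm i\omega\mu}-1|\le\nu$, and

$$
\frac1\nu+\frac\nu{g^2}\le C\Big(\frac1g+\frac{s^2}{\mu^2g^2}+\frac1{s^2}\Big).
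$$

*Proof.* If $\mu\ge3$, then $\omega\le\max\{2\pi/\mu,1\}\le2\pi/3$ and $e^{\mathrm i\omega\mu}=1$. If $\mu<3$, then $\tau=1$ and $\mu=2+(1-\beta)/\beta$, so $|e^{\mathrm i\pi\mu}-1|\le\pi(1-\beta)/\beta\le\nu$.

In both cases, $\omega_0/2\le\omega\le\omega_0+3\pi/\mu$. Therefore

$$
\tfrac14\min\{g,s^2\}\le\nu\le2g+18\pi^2s^2/\mu^2,
$$

which gives the last claim. ∎

Define operators on sequences indexed by $\mathbb Z$ by

$$
(\mathcal Gf)(k)=\mathbb Ef(k-\xi),\qquad(\mathcal Cf)(k)=\cos(\omega(k+\tau))f(k).
$$

Use formula (3) for all integers $k$. For $H$-valued sequences, put

$$
(\mathcal Tf)(k)=\mathbb E\big[V_\omega(k+\tau-\xi)f(k-\xi)\big].
$$

Replacing $V$ by a complex number $\lambda$ with $|\lambda|\le1$ gives the operator

$$
\mathcal T_\lambda=\mathcal G\,\mathcal U_\lambda,\qquad\mathcal U_\lambda=I-\frac{1-\lambda}4(2I+\mathcal C)
$$

on $\ell_2(\mathbb Z)$. It is a contraction, because $\mathcal U_\lambda$ multiplies each entry by a convex combination of $1$ and $\lambda$. The next lemma is where resonance is used.

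**Lemma 3.** Suppose $\nu\le1/20$. Let $|\lambda|\le1$, $\psi=|1-\lambda|$ and $|z|=1$. For all $f\in\ell_2(\mathbb Z)$,

$$
\|(z-\mathcal T_\lambda)f\|\ge c\,\frac{\nu\psi^2}{(\psi+\nu)^2}\,\|f\|.
$$

*Proof.* Let $\|f\|=1$, $w=(z-\mathcal T_\lambda)f$ and $\varepsilon=\|w\|$. We may assume $\varepsilon\le\nu/100$, since otherwise the claim holds.

Let $\Pi$ be the orthogonal projection onto sequences whose Fourier transform is supported in $[-\omega/2,\omega/2]$ modulo $2\pi$. It commutes with $\mathcal G$, whose Fourier multiplier is $\varphi$. Write $f_0=\Pi f$ and $f_1=f-f_0$.

We first show that $f_1$ is small. Let $f'=\mathcal T_\lambda f=zf-w$. By (4) and the inequality $4\sin^2(\omega/4)\ge\omega^2/5$,

$$
1\ge\|\mathcal U_\lambda f\|^2\ge\|f'\|^2+\frac\nu5\|(I-\Pi)f'\|^2 .
$$

Since $1-\|f'\|^2\le2\varepsilon$, we obtain

$$
\|f_1\|\le\varepsilon+\sqrt{10\varepsilon/\nu}\le4\sqrt{\varepsilon/\nu}\le0.4. \tag{6}
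$$

Using (4) again, $\|\mathcal Gf_0\|^2\ge0.84/(1+\nu/4)\ge0.8$.

Next, $\mathcal C$ is the average of two unitary operators that shift frequencies by $\pm\omega$. The range of $\omega$ in Lemma 2 gives

$$
\Pi\mathcal C\Pi=0,\qquad\Pi\mathcal C^2\Pi=\kappa\Pi,
$$

where $\kappa=1/2$ if $\omega\le2\pi/3$ and $\kappa=1$ if $\omega=\pi$. Put $\mathcal K=\Pi(\mathcal C\mathcal G-\mathcal G\mathcal C)$. Then $\mathcal K\Pi=0$. By (4) and Lemma 2,

$$
\|\mathcal K\|\le\max_{|\theta|\le\omega/2,\ \pm}|\varphi(\theta\pm\omega)-\varphi(\theta)|\le\nu+\tfrac98\nu+\tfrac18\nu\le3\nu .
$$

Set $\zeta=(1-\lambda)/4$, so that $|1-2\zeta|\le1$. Define

$$
\mathcal D=z-(1-2\zeta)\mathcal G,\qquad h=\Pi\mathcal Cf=\Pi\mathcal Cf_1 .
$$

Applying $\Pi$ and $\Pi\mathcal C$ to $w=\mathcal Df+\zeta\mathcal G\mathcal Cf$ gives

$$
\Pi w=\mathcal Df_0+\zeta\mathcal Gh, \tag{7}
$$

$$
\Pi\mathcal Cw=\zeta(\kappa\mathcal Gf_0+\mathcal K\mathcal Cf_0)+\mathcal Dh-(1-2\zeta)\mathcal Kf_1+\zeta\Pi\mathcal C\mathcal G\mathcal Cf_1. \tag{8}
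$$

Both $\mathcal D$ and $\mathcal G$ are Fourier multipliers, so (7) implies

$$
\|\mathcal D^*\mathcal Gf_0\|\le\|\mathcal Df_0\|\le|\zeta|\|f_1\|+\varepsilon .
$$

Take the inner product of (8) with $\mathcal Gf_0$. The first term on the right has modulus at least $|\zeta|(0.4-3\nu)\ge|\zeta|/4$. Bounding the other terms yields

$$
\frac{|\zeta|}4\le\varepsilon+\|f_1\|\big(|\zeta|\|f_1\|+\varepsilon\big)+(3\nu+|\zeta|)\|f_1\|\le2\varepsilon+(2|\zeta|+3\nu)\|f_1\|.
$$

Finally, use (6), $|\zeta|=\psi/4$ and $\varepsilon\le0.1\,\nu\sqrt{\varepsilon/\nu}$. They give $\psi/16\le13(\psi+\nu)\sqrt{\varepsilon/\nu}$, as required. ∎

We now turn this scalar estimate into decay for $\mathcal T$. The matrix $V$ need not be normal.

**Lemma 4.** For every integer $m\ge2$, the norm of $\mathcal T^m$ on $\ell_2(\mathbb Z;H)$ is at most $CR(g)/m$.

*Proof.* For $t\in[1/4,3/4]$ and $y\in H$,

$$
\|(1-t)y+tVy\|^2\le\|y\|^2-t(1-t)\|(I-V)y\|^2\le(1-3g^2/16)\|y\|^2 .
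$$

Hence $\|\mathcal T^m\|\le e^{-3g^2m/32}\le C/(g^2m)$. By Lemma 2, it remains to prove

$$
\|\mathcal T^m\|\le\frac Cm\Big(\frac1\nu+\frac\nu{g^2}\Big). \tag{9}
$$

The preceding estimate implies (9) when $\nu>1/20$, so assume $\nu\le1/20$.

Suppose a Hilbert space contraction $A$ satisfies $\|(z-A)f\|\ge\varepsilon\|f\|$ for all $f$ and all $|z|=1$. Put $\chi_n=\max\{0,\min\{n,m-n\}\}$. Then

$$
(z-A)\sum_{n=0}^m\chi_nz^{-n-1}A^nf=\sum_{n=1}^m(\chi_n-\chi_{n-1})z^{-n}A^nf .
$$

Parseval's identity gives $\varepsilon^2\sum_n\chi_n^2\|A^nf\|^2\le m\|f\|^2$. Since $\sum_n\chi_n^2\ge m^3/16$ and $\|A^nf\|$ is nonincreasing, $\|A^m\|\le4/(\varepsilon m)$.

Let $\rho(\lambda)=(1-\lambda)/(1+\nu-\lambda)$. On the closed unit disk, $\operatorname{Re}(1-\lambda)\ge0$, so $|\rho(\lambda)|^2\le2\psi^2/(\psi+\nu)^2$. Lemma 3 and the preceding paragraph give

$$
\|\rho(\lambda)^2\mathcal T_\lambda^m\|\le\frac C{\nu m},\qquad|\lambda|\le1 .
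$$

At $\lambda=1$ this holds because $\rho(1)=0$.

We use the operator-valued von Neumann inequality. It states that if $A$ is a Hilbert space contraction and the Hilbert space operators $F_j$ satisfy $\sum_j\|F_j\|<\infty$, then

$$
\Big\|\sum_{j\ge0}F_j\otimes A^j\Big\|\le\max_{|\lambda|=1}\Big\|\sum_{j\ge0}F_j\lambda^j\Big\|.
$$

This follows from the Sz.-Nagy dilation theorem and the spectral theorem; see [17]. Apply it with $A=V|_H$ to the function $\rho(\lambda)^2\mathcal T_\lambda^m$, which is analytic for $|\lambda|<1+\nu$. We obtain $\|\rho(V)^2\mathcal T^m\|\le C/(\nu m)$.

On $H$, the inverse $\rho(V)^{-1}=I+\nu(I-V)^{-1}$ has norm at most $1+\nu/g$. This proves (9). ∎

To control individual iterates, we pass to the supremum norm.

**Lemma 5.** There is a positive integer $M\le CR(g)$ such that $\mathcal T^M$ has norm at most $1/2$ on $\ell_\infty(\mathbb Z;H)$.

*Proof.* Let $m\ge2$ and $p_m=\max_j\mathbb P(S_m=j)$. Fourier inversion, (4) and Bernoulli's inequality give

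$$
p_m\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+2ms^2\theta^2/\pi^2}\le\min\Big\{1,\frac2{s\sqrt m}\Big\}.
$$

For any sequence $f$,

$$
\|(\mathcal T^mf)(k)\|\le\mathbb E\|f(k-S_m)\|\le\sqrt{p_m}\,\|f\|_{\ell_2}.
$$

Fix $k$ and a sequence with $\|f\|_{\ell_\infty}\le1$. Let $f'$ be its restriction to the integers within $2s\sqrt{2m}$ of $k-2m\mu$. There are at most $1+6s\sqrt m$ such integers. Chebyshev's inequality gives $\|(\mathcal T^{2m}(f-f'))(k)\|\le1/4$, while Lemma 4 gives

$$
\|(\mathcal T^{2m}f')(k)\|\le\sqrt{p_m(1+6s\sqrt m)}\,\frac{CR(g)}m\le\frac{\sqrt{13}\,CR(g)}m .
$$

Since $g\le2$, we have $R(g)\ge1/4$. We can therefore choose an integer $m\ge2$ of order $R(g)$ that makes the last expression at most $1/4$. Take $M=2m$. ∎

**Theorem 1.** For every input of Algorithm 1 and all $k\ge0$,

$$
\Delta(k)\le4\exp\Big(-\frac{ck}{\mu R(g)}\Big).
$$

In particular, $T\le C\mu R(g)$.

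*Proof.* Let $x(0)\in H$ be a unit vector and let $n=\lfloor k/(4\mu)\rfloor$. On the event $S_n\le k$, the integrand in (5) equals the corresponding integrand for $(\mathcal T^nx)(k)$. Both always have norm at most one. Lemmas 1 and 5 give

$$
\|x(k)\|\le2^{-\lfloor n/M\rfloor}+2e^{-k/(4\mu)}\le4\cdot2^{-k/(4\mu M)}.\qquad∎
$$

### B. Lower bounds for all schedules

For a doubly stochastic matrix $V$, put $L=I-(V+V^T)/2$. Then

$$
y^*Ly=\tfrac12\sum_{a,b}v_{ab}|y_a-y_b|^2 .
$$

If every diagonal entry is at least $\alpha$, keeping only the terms with $b=a$ or $b'=a$ below gives

$$
\|y\|^2-\|Vy\|^2=\tfrac12\sum_{a,b,b'}v_{ab}v_{ab'}|y_b-y_{b'}|^2\ge2\alpha\,y^*Ly. \tag{10}
$$

On a ring, equality of row and column sums shows that

$$
q(V)=v_{a,a+1}-v_{a+1,a}\in[-1,1]
$$

does not depend on $a$. We call $q(V)$ the *circulation*. Put $\phi=2\pi/r$ and $u_a=e^{\mathrm i\phi a}/\sqrt r$, so that $u$ is a unit vector in $H$. The next lemma says that a short product approximately rotates $u$ by its total circulation.

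**Lemma 6.** Let $V_1,\dots,V_n$ satisfy Assumptions 1 and 2, and let $y_j=V_j\cdots V_1u$, with $y_0=u$. Then $\|y_n-u\|\le n\phi$ and

$$
\Big|u^*y_n-\exp\Big(\mathrm i\sin\phi\sum_{j=1}^nq(V_j)\Big)\Big|\le\frac18+\frac{n\phi^2}\alpha .
$$

*Proof.* The first claim follows by telescoping from $\|V_ju-u\|\le\phi$.

For the second, write $q_j=q(V_j)$. The antisymmetric part of $V_j$ is circulant, with eigenvalue $\mathrm iq_j\sin\phi$ on $u$. Therefore

$$
u^*y_j=(1+\mathrm iq_j\sin\phi)\,u^*y_{j-1}-u^*L_jy_{j-1}.
$$

Replacing the first factor by $e^{\mathrm iq_j\sin\phi}$ costs at most $\phi^2/2$ per step.

We have $u^*L_ju\le\phi^2/2$, and (10) gives $\sum_jy_{j-1}^*L_jy_{j-1}\le1/(2\alpha)$. By the Cauchy–Schwarz inequality,

$$
\sum_j|u^*L_jy_{j-1}|\le\sqrt{\frac{n\phi^2}{4\alpha}}\le\frac18+\frac{n\phi^2}{2\alpha}.
$$

Adding the errors and using $\alpha\le1$ proves the claim. ∎

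Fast consensus therefore requires the products averaged in (5) to have very different total circulations. We bound how different they can be.

Let $(J_t)_{t\in\mathbb Z}$ be the indicator sequence of the stationary renewal process whose gaps are distributed as $\xi$. Thus $\mathbb EJ_t=1/\mu$. For an integer $K\ge\tau$, let $Y$ be the product of the matrices $V(t)$ with $0\le t<K$ and $J_t=1$, with later indices on the left. Its number of factors is $n=\sum_{t=0}^{K-1}J_t$, which has mean $m=K/\mu$.

**Lemma 7.**

(a) $\mathbb EY$ is a convex combination of $\Phi(K-\tau),\dots,\Phi(K)$.

(b) Suppose $m\ge1$. For deterministic $q_t\in[-1,1]$, the sum $Z=\sum_{t=0}^{K-1}q_tJ_t$ satisfies $\operatorname{Var}Z\le4m\mu^2/s^2$. If $\tau=0$ or $q_t$ is constant, then $\operatorname{Var}Z\le4m$.

*Proof.* (a) The indices in (5) can be generated by scanning $k-1,k-2,\dots$, selecting each index with probability $\beta$, and skipping $\tau$ indices after each selection. The stationary process, read backward in time, follows the same rule. Given $(J_t)_{t\ge K}$, its scan below $K$ resumes at $k-1$ for some $k\in[K-\tau,K]$. The conditional expectation of $Y$ is then $\Phi(k)$.

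(b) Put $A_t=1-\sum_{j=1}^\tau J_{t+j}\in\{0,1\}$, so that $\mathbb EA_t=1/(\beta\mu)$. The scanning rule gives

$$
\mathbb P(J_t=1\mid J_{t+1},J_{t+2},\dots)=\beta A_t .
$$

Hence the variables

$$
\epsilon_t=J_t+\beta\sum_{j=1}^\tau J_{t+j}-\beta \tag{11}
$$

are uncorrelated, with mean zero and variance $(1-\beta)/\mu$. When $\tau=0$, this gives $\operatorname{Var}Z\le m$, which proves both bounds because $s\le\mu$.

Suppose $\tau\ge1$, and let $Q(z)=1+\beta(z+\dots+z^\tau)$. We claim that

$$
|Q(z)|\ge\frac{1-\beta}{2\beta\mu}\qquad(|z|=1). \tag{12}
$$

Write $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. If $|\theta|\le\pi/(2\tau)$, then $\operatorname{Re}Q(z)\ge1$. Otherwise $d=|1-z|\ge1/\tau$. The identity $(1-z)Q(z)=1-(1-\beta)z-\beta z^{\tau+1}$ then gives

$$
|Q(z)|\ge\frac{\sqrt{\beta^2+(1-\beta)d^2}-\beta}{d}\ge\frac{(1-\beta)d}{2\beta+d}\ge\frac{1-\beta}{1+2\beta\tau}.
$$

This proves (12).

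By (11) and (12), the centered stationary sequence $J_t-1/\mu$ has spectral density

$$
\frac{1-\beta}{\mu|Q(e^{\mathrm i\theta})|^2}\le\frac{4\mu}{s^2}
$$

with respect to $d\theta/(2\pi)$. Parseval's identity gives $\operatorname{Var}Z\le4\mu K/s^2=4m\mu^2/s^2$.

Finally, sum (11) over $0\le t<K$. Any $\tau$ consecutive indices contain at most one renewal, so

$$
\Big|\beta\mu(n-m)-\sum_{t=0}^{K-1}\epsilon_t\Big|\le\beta\tau .
$$

It follows that $\sqrt{\operatorname{Var}n}\le1+(s/\mu)\sqrt m\le2\sqrt m$. This proves the bound for constant $q_t$. ∎

We can now determine the optimal consensus time on the ring.

**Theorem 2.** Let $\tau\ge0$ and $\beta\in(0,1)$.

(a) Every schedule satisfying Assumptions 1 and 2 has

$$
T\ge c\,\alpha\,\mu R(1/r)=c\,\alpha\,\mu\min\Big\{r^2,\ \ r+\frac{s^2r^2}{\mu^2}+\frac1{s^2}\Big\}.
$$

(b) If, in addition, $\tau=0$, or every $V(k)$ is symmetric, or $V(k)$ is constant, then $T\ge c\,\alpha\,\mu r^2$.

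(c) For every $r\ge26$ and $\tau\ge1$, there is a doubly stochastic schedule on the ring with $T\le C\mu R(1/r)$. All its self-weights and neighbor weights are at least $1/12$.

*Proof.* For (a) and (b), we may assume $T<\infty$. Take $K=T+\tau$ in Lemma 7. Part (a) of that lemma gives $\|\mathbb EYu\|\le1/2$. We derive three lower bounds.

First, Lemma 6 gives $1/2\le\|\mathbb EYu-u\|\le m\phi$. Thus $m\ge r/(4\pi)>2$, and

$$
T\ge(m-1)\mu\ge\frac{m\mu}2\ge c\mu r. \tag{13}
$$

Second, take $q_t=q(V(t))$. Lemma 7 gives $\operatorname{Var}Z\le4Bm$, where $B=\mu^2/s^2\ge1$. In the cases listed in (b), either $\tau=0$ or $q_t$ is constant, so we may take $B=1$. Since $|\mathbb Ee^{\mathrm itZ}|\ge1-t^2\operatorname{Var}(Z)/2$ for real $t$, Lemma 6 yields

$$
\frac12\ge|u^*\mathbb EYu|\ge1-2Bm\phi^2-\frac18-\frac{m\phi^2}\alpha .
$$

Consequently $m\ge\alpha/(8B\phi^2)$, and

$$
T\ge c\alpha\mu r^2/B. \tag{14}
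$$

This proves (b).

Third, we show that

$$
T\ge c\mu\min\{\alpha r^2,s^{-2}\}. \tag{15}
$$

If $s\ge1$, this follows from (13). Otherwise $\beta>1/2$, and hence $\mu\le2(\tau+1)$. Put $j=\lceil T/(\tau+1)\rceil$ and $k=j(\tau+1)$. Since $T\ge m\mu/2\ge\tau+1$, we have $j\le4T/\mu$.

Apply (5) with $j$ factors and $x(0)=u$. With probability $\beta^j\ge1-js^2$, all $j$ gaps equal $\tau+1$. On that event, the integrand is a fixed product of $j$ matrices applied to $u$. Lemma 6 bounds its norm from below, giving

$$
\frac12\ge\|x(k)\|\ge\frac78-\frac{j\phi^2}\alpha-2js^2 .
$$

This proves (15). Combining (13), (14) with $B=\mu^2/s^2$, and (15) proves (a).

For (c), let $V$ have entries $v_{a,a+1}=2/3$ and $v_{a,a-1}=1/3$. It is circulant, so the singular values of $I-V$ on $H$ are

$$
\big|1-\cos\theta-\tfrac{\mathrm i}3\sin\theta\big|\ge\tfrac13|1-e^{\mathrm i\theta}|\ge\frac1r,\qquad\theta=\frac{2\pi j}r,\quad1\le j<r .
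$$

Apply Theorem 1 with $g=1/r$. In (3), the self-weights are at least $1/4$ and the neighbor weights are at least $1/12$. ∎

The same argument limits the improvement on other graphs.

**Theorem 3.** Suppose all $V(k)$ are doubly stochastic and supported on one connected undirected graph with self-loops. Suppose their diagonal entries, and their entries in both directions of every edge, are at least $\alpha>0$. Then

$$
T+\tau\ge\frac{\alpha\mu}{\sqrt{8(1-\delta_C)}}.
$$

If every $V(k)$ is also symmetric, then $T+\tau\ge\alpha^3\mu/(2(1-\delta_C))$.

*Proof.* Let $\lambda_2$ be the second smallest eigenvalue of the unweighted graph Laplacian, and now let $u\in H$ be a corresponding unit eigenvector. For each $V(k)$, we have $u^*Lu\le\lambda_2$, and $y^*Ly\ge\alpha\lambda_2\|y\|^2$ on $H$. By (10), $1-\delta_C\ge\alpha^2\lambda_2$. In particular, $T$ is finite by Lemma 1.

Take $K=T+\tau$, so that again $\|\mathbb EYu\|\le1/2$. Since $\|V(k)u-u\|^2\le2u^*Lu\le2\lambda_2$, telescoping gives $1/2\le m\sqrt{2\lambda_2}$. This proves the first bound.

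For symmetric matrices, $V(k)=I-L$. The Cauchy–Schwarz step of Lemma 6 then gives $|u^*Yu-1|\le\sqrt{n\lambda_2/(2\alpha)}$. Taking expectations yields $m\ge\alpha/(2\lambda_2)$, which proves the second bound. ∎

**Remark 2.** We record three consequences.

1. Fix $\alpha\le1/12$, and let $T^*$ be the least consensus time under Assumptions 1 and 2. Theorem 2 gives $T^*\asymp\mu R(1/r)$ for $\tau\ge1$. For $\tau=0$, it gives $T^*\asymp r^2/\beta$, where the upper bound comes from Lemma 1 with all three weights equal to $1/3$. The attaining schedules satisfy the assumptions on leader weights and connectivity in [1].

2. On any graph, for $\tau\ge1$, the choice $\beta=1-g/4$ gives $g/4\le s^2\le g$ and hence $T\le C\tau/g$. If $g$ is the exact singular value gap, other modulations of $V$ cannot do essentially better. Indeed, let $V(k)=I-t_k(I-V)$ with $t_k\in[0,1]$. The telescoping argument above, applied to a minimizing singular vector, gives $T+\tau\ge\mu/(2g)$.

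3. The followers converge to $\bar x$ without the residual term $2P\beta/\gamma$ of [1, Theorem 1]. Let $P$ bound all initial values in modulus, and let $D(k)=\max_{a,i}|x_i^a(k)-\bar x|$. Then $D(k)\le2P$, and (2) gives $D(k+1)\le(1-\gamma)D(k)+\gamma\sqrt r\,P\Delta(k)$. Therefore
$$
D(k+j)\le2P(1-\gamma)^j+\sqrt r\,P\sup_{t\ge k}\Delta(t).
$$

## IV. Examples

We evaluate Theorem 2 for a fixed $\alpha\le1/12$, $r\ge26$ and $\tau\ge1$. These statements follow from the theorem; no simulations are used.

### A. Small step sizes

If $\beta\le1/(\tau+1)$, then $\mu\asymp s\asymp1/\beta$, so $T^*\asymp r^2/\beta$. In this range no schedule improves on constant symmetric weights by more than a constant factor.

Every doubly stochastic matrix on the ring satisfies $|u^*Vu|\ge1-\phi^2/2$ for the Fourier vector $u$ of Lemma 6. Hence $\delta_C\ge1-\phi^2/2$. The condition $\beta<1-\delta_C^{1/\tau}$ of [1] then forces $\beta\le\phi^2/\tau\le1/(\tau+1)$. Under that condition, every schedule needs at least order $\tau r^4$ steps. Thus the best time constant in [1] has the correct order within its step-size range, and any further gain requires leaving that range.

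### B. Larger step sizes

For $\beta=1/2$, we have $s^2=2$ and $\mu=\tau+2$, so

$$
T^*\asymp\tau r+\frac{r^2}\tau .
$$

The order of the optimal time decreases as the delay grows, until $\tau\asymp\sqrt r$. At that delay, the leaders reach consensus in order $r^{3/2}$ elapsed steps, while every schedule without delay needs order $r^2$.

For $\beta=1-1/r$, we obtain $T^*\asymp\tau r$. This is the order of the time needed for one message to cross the ring. When $\tau\ge2\sqrt r$, the same order is attained with $\beta=\sqrt r/\tau$. For long delays, the optimum is therefore compatible with the separation $\beta\ll\gamma$ used in [1].

| Setting | Order of the best consensus time |
|---|---|
| Step sizes allowed in [1], any schedule | $\tau r^4$ |
| Any step size, symmetric or constant weights | $\tau r^2$ |
| No delay, any step size, any schedule | $r^2$ |
| $\beta=1/2$, any schedule | $\tau r+r^2/\tau$ |
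| Any step size, any schedule | $\tau r$ |

## V. Conclusions and future works

We determined the optimal consensus time of the two-time-scale method on a ring, up to constants, for doubly stochastic weights with self-weights bounded below. A single resonant frequency attains the optimum for every positive uniform delay and every constant step size in $(0,1)$. The matching lower bound comes from the spectral density of the renewal process that the delay creates.

The upper bound holds on general graphs, but the matching formula over all schedules is proved only for the ring. It remains open to find the optimum on other graphs, to allow time-varying step sizes, and to determine how much of the gain survives when the delay is unknown.
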